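# The Exact Burn-in for Instance-Optimal Early Stopping in Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-dependent stopping rule for policy evaluation should draw no more samples than the problem at hand requires. The rule of Khamaru, Xia, Wainwright and Jordan begins with a burn-in of order $H^2$ samples per state, where $H=(1-\gamma)^{-1}$, although minimax-optimal estimation is possible from about $H$ samples. We determine the smallest burn-in that is compatible with instance optimality. We construct families of Markov reward processes in which each member is certified quickly by some valid rule, while every valid rule is polynomially slower on some member. This obstruction persists up to $H^{6/5}$ samples per state for confidence regions in the $\ell_\infty$-norm, and up to $H^3$ samples for the value of a single state. A matching procedure shows that both exponents are exact.

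## 1 Introduction

Anyone who evaluates a policy by simulation must decide when to stop. Worst-case theory supplies an answer, but it can be very wasteful. Khamaru, Xia, Wainwright and Jordan [1] showed that the decision can be left to the data. Their EmpIRE procedure estimates the covariance that governs the error, and stops once the resulting $\ell_\infty$-confidence region is narrow enough. Up to logarithms, the leading term of its sample size is optimal at each instance. Its first epoch, however, draws order $H^2$ samples per state, no matter how easy the instance is.

A similar threshold once appeared in worst-case theory, and was later lowered to $H$. One might expect the same for early stopping, perhaps with a better complexity functional in place of the covariance. To avoid prejudging the functional, we compare a stopping rule at each instance with the best valid rule for that instance. We then ask how large a burn-in is needed before one rule can compete everywhere. The answer is neither $H$ nor $H^2$.

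### 1.1 Related work

The minimax rate under a generative model goes back to the paper [2]. Li et al. [3] attained it from about $H$ samples per state, and Zurek and Chen [4] recently made the logarithmic factor sharp. Instance-dependent bounds for policy evaluation were developed in the papers [5, 6, 7]. In particular, the paper [6] identifies the local minimax covariance used in [1], which is the work closest to ours. Burn-in lower bounds for online regret appear in [8]. We know of no earlier result that rules out instance-optimal stopping for policy evaluation beyond $H$ samples.

Comparing a valid procedure with the best one at each instance is a familiar standard in sequential mean estimation [9] and in nonparametric confidence intervals [10]. Failures of adaptation for confidence intervals were studied by Low [11]. Our lower bound uses sign-pairing and second-moment arguments from goodness-of-fit testing [12, 13]. Our upper bound uses $U$-statistics [14] and a Hilbert-space version of the total variance argument of [2]. Unbiased value estimators were studied in [15], and higher-order influence functions in [16].

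### 1.2 Contributions

Our main result, Theorem 1, shows that no stopping rule is instance-optimal with a burn-in polynomially smaller than $H^{6/5}$ in the $\ell_\infty$-norm, or $H^3$ at a single state. It applies to all rules, regardless of computation. Thus the burn-in of [1] cannot be reduced to $H$, and it is too short for instance-optimal inference at one state.

Theorem 2 shows that both exponents are exact. Beyond them, the optimal sample size has an explicit formula up to logarithmic factors, and one rule attains it.

Section 2 sets up the problem, and Sections 3 and 4 present the two theorems. Section 5 contains their proofs, with two auxiliary lemmas proved in the appendix. Section 6 lists open questions.

### 1.3 Notation

The symbols $c,C,C_0,\dots$ denote positive universal constants, and $\lesssim$, $\asymp$, $O(\cdot)$ hide only such constants. For a random variable, $\|\cdot\|_q$ is its $L^q$-norm. The Frobenius norm is $\|\cdot\|_F$, and $e_y$ is a standard basis vector.

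## 2 Some background

### 2.1 Markov reward processes

Fix a state space $\mathcal X$ of size $S$ and a discount $\gamma\in[1/2,1)$, and put $H=(1-\gamma)^{-1}$. An *instance* $\mu$ assigns to each state $y$ a law $\mu_y$ for a reward in $[-1,1]$ and a next state. With $r$ the mean reward and $P$ the transition matrix, define
$$G=(\mathrm{Id}-\gamma P)^{-1},\qquad V=Gr .$$
Thus $G(x,y)$ is the expected number of visits to $y$ by a chain started at $x$ and killed with probability $1/H$ at each step. We add a subscript, as in $V_\nu$, for an instance $\nu$ other than $\mu$.

**Generative observation model.** One *sample* consists of an independent draw from every $\mu_y$. We record it as a reward vector $R$ and a zero-one transition matrix $Z$.

### 2.2 Instance-optimal stopping

We consider two target sets $\mathcal T$, each with an exponent $\alpha$:

- the *uniform* problem has $\mathcal T=\mathcal X$ and $\alpha=6/5$;
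- the *pointwise* problem has $\mathcal T=\{o\}$ for a given state $o$, and $\alpha=3$.

Write $\|v\|_{\mathcal T}=\max_{x\in\mathcal T}|v(x)|$. A *rule* draws samples until a finite, possibly randomized, stopping time $\tau$ and returns $\widehat V$. It is *valid* at accuracy $\epsilon$ if $\|\widehat V-V\|_{\mathcal T}\le\epsilon$ with probability at least $0.9$ under every instance on $\mathcal X$. Define
$$N^*(\mu,\epsilon)=\inf_{\text{valid rules}}\mathbb E_\mu\tau,\qquad L=\log(2SH+1/\epsilon).$$
A rule in this infimum may be designed with $\mu$ in mind, but it must be correct everywhere.

A burn-in exponent $\alpha'$ is *attainable* if there is a constant $C$ such that, for all $(\mathcal X,\gamma,\epsilon)$, a single valid rule satisfies
$$\mathbb E_\mu\tau\le CL^C\big\{N^*(\mu,\epsilon)+H^{\alpha'}\big\}\qquad\text{for every }\mu. \tag{1}$$

## 3 Limits on early stopping for policy evaluation

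### 3.1 A lower bound on the burn-in

**Theorem 1.** *Let $H\ge C$ and $C\log H\le g\le H^c$. For each of the two problems, there are a state space with $S\le H^{10}$, an accuracy $\epsilon\ge H^{-3}$, an integer*
$$n\asymp H^{6/5}g^{-84/5}\quad\text{(uniform)},\qquad n\asymp H^3g^{-21}\quad\text{(pointwise)},$$
*and a family $\mathcal F$ of instances with $V\equiv0$, such that:*

*(a) Every $\mu\in\mathcal F$ has $N^*(\mu,\epsilon)\lesssim n\log H$.*

*(b) Every valid rule has $\mathbb P_\mu(\tau>gn)\ge1/2$ for some $\mu\in\mathcal F$.*

The proof is in Section 5.1.

If $\alpha'<\alpha$, take $g$ to be a power of $H$ small enough that $n\ge H^{\alpha'}$. Then the bound (1) fails by a polynomial factor. Hence no exponent below $\alpha$ is attainable.

The guarantee in [1] also contains a term of order $H(1+\|V\|_\infty)/\epsilon$. In our uniform construction $\epsilon\asymp H/n$, so adding this term to (1) does not remove the obstruction. The pointwise statement concerns (1) as written.

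### 3.2 Constructing the hard instances

Let $d$ be the smallest perfect square exceeding $C_*g^6$, for a large constant $C_*$. Put $w=d^3$ and $Q=w\sqrt d$. With $h=\lfloor (H/Q^{3/2})^{2/5}\rfloor$, choose the following parameters.

| | $\lambda_1$ | $\lambda_2$ | $n$ | $\varpi$ |
|---|---|---|---|---|
| uniform | $h^2$ | $h$ | $Qh^3$ | $\lambda_2/n$ |
| pointwise | $\lfloor H^2/Q\rfloor$ | $n$ | $\lfloor H\rfloor\lambda_1$ | $0$ |

Set $m_k=n/\lambda_k$, which is at most $H$, and
$$I=\lambda_2^2,\quad J=d^2I,\quad D=\lambda_1^2,\quad \vartheta=(Qn\lambda_1\lambda_2)^{-1/2},\quad \epsilon=C_1H\vartheta .$$
Then $H\vartheta=H/n$ in the uniform problem, and $H\vartheta\asymp1/n$ in the pointwise problem. By taking $c$ small, we may assume that $d$ is below any fixed small power of $\lambda_1$ and $\lambda_2$.

The states are connected through a sparse bipartite graph, constructed in Appendix A.1.

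**Lemma 1.** *There is a matrix $A\in\{0,1\}^{I\times J}$ such that:*

*(i) its row sums $w_i$ lie in $[w/2,2w]$, and its column sums are at most $2d$;*

*(ii) $\|AA^\top\|_F^2\lesssim Iw^2$;*

*(iii) if $z\in[0,1]^J$ satisfies $\|Az\|_\infty\le\sqrt w$ and $\|z\|_1\le\sqrt J$, then $\|Az\|_2^2\lesssim\sqrt{wJ}$.*

There is one *hub* $o$. There are also *gates* $(i,\pm)$, *relays* $v=(j,\pm)$ and *leaves* $(v,u,\pm)$, with $i\le I$, $j\le J$ and $u\le D$. Given signs $\sigma_i$ and $\varsigma_{vu}$, the transitions are as follows. Any remaining probability is a self-loop.

- With probability $1/m_2$, the hub moves to $(i,\sigma_i)$ for a uniform $i$.
- Gate $(i,\pm)$ moves to $(j,\pm)$ for a uniform $j$ with $A_{ij}=1$.
- With probability $1/m_1$, relay $v$ moves to $(v,u,\varsigma_{vu})$ for a uniform $u$. With probability $\varpi$ it moves to the hub.
- With probability $1/m_1$, a leaf returns to its relay.

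Rewards vanish except at leaves. The reward at $(v,u,\pm)$ is a random sign, independent of the transition, with mean $\pm\varsigma_{vu}\theta_v$. Here
$$\theta_{(j,\pm)}=\pm\beta(A^\top\sigma)_j$$
for a parameter $\beta\ge0$. The family $\mathcal F$ consists of the instances with $\beta=0$.

Informally, near $\mathcal F$ the hub's value is dominated by a product of three perturbations: those of the hub, the relays and the rewards. A rule that anticipates the signs can run goodness-of-fit tests that confine any substantial bias to a few relays. Property (iii), which improves the trivial bound by a factor $d$, then dilutes this bias. A rule serving all of $\mathcal F$ observes too few signs to run these tests.

The gap does not depend on knowing the names of the states. For each state $x$, add an extra state that moves to $x$ and has a small deterministic reward identifying $x$. One sample then reveals all names, so the rules in part (a) can be made invariant under relabeling. The proof of part (b) is unaffected.

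## 4 Early stopping beyond the burn-in

### 4.1 The instance-dependent sample size

Let $\Omega_y$ be the set of possible observations $\omega=(y,R,y')$ at state $y$. We view $\mu$ as a measure of mass $S$ on $\Omega=\bigcup_y\Omega_y$. Define
$$\xi_\omega=\{R+\gamma V(y')-V(y)\}e_y,\qquad \Delta_\omega=\gamma e_y(e_{y'}^\top-e_y^\top P),$$
$$\psi_x(\omega)=e_x^\top G\xi_\omega,\qquad K_x(\omega,\omega')=\tfrac12e_x^\top G(\Delta_\omega G\xi_{\omega'}+\Delta_{\omega'}G\xi_\omega).$$
Both kernels integrate to zero, in each argument, against every $\mu_y$. Set
$$a_1=\max_{x\in\mathcal T}\|\psi_x\|_{L^2(\mu)},\qquad a_2=\max_{x\in\mathcal T}\|K_x\|_{L^2(\mu\otimes\mu)},$$
$$\Gamma=\max_{x\in\mathcal T,\;y\in\mathcal X}G(x,y),\qquad b=1+\max V-\min V,$$
and
$$\mathcal C(\mu,\epsilon)=\frac{a_1^2}{\epsilon^2}+\frac{a_2+\Gamma b}{\epsilon}.$$
Note that $1\le\Gamma\le H$. In the uniform problem, $a_1^2$ is the covariance functional of [1].

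**Theorem 2.** *For each of the two problems and all $(\mathcal X,\gamma,\epsilon)$:*

*(a) One valid rule satisfies $\mathbb E_\mu\tau\lesssim L\{\mathcal C(\mu,\epsilon)+H^\alpha\}$ for every $\mu$.*

*(b) Every $\mu$ satisfies $\mathcal C(\mu,\epsilon)\lesssim L^C\{N^*(\mu,\epsilon)+H^\alpha\}$.*

The proof is in Section 5.2. Together, the two theorems give the exact thresholds.

**Corollary 1.** *A burn-in exponent is attainable in the uniform problem if and only if it is at least $6/5$. It is attainable in the pointwise problem if and only if it is at least $3$.*

### 4.2 Constructing the stopping rule

From a block of $n$ samples, form
$$U=\sum_{t=1}^n\gamma^{t-1}\operatorname{avg}\,Z_{i_1}\cdots Z_{i_{t-1}}R_{i_t},$$
where the average is over distinct indices. Let $m=\lceil CL\rceil$. An epoch of size $n$ uses $4m$ fresh blocks.

1. From $m$ blocks, compute the coordinatewise median $\widehat V$ of $U$. Put $\widehat b=1+\max\widehat V-\min\widehat V$.
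2. From $m$ pairs of blocks, compute the differences $|U(x)-U'(x)|$. Let $q_x$ be the $\lceil c_0m/2\rceil$-th largest, with $c_0$ as in Lemma 3 below.
3. In each of $m$ blocks, simulate $\lfloor n/(10H)\rfloor$ killed trajectories from each $x\in\mathcal T$, using one sample per step. Estimate $G(x,y)$ by the average number of visits, or by zero if the block runs out. Take medians over blocks, and let $\widehat\Gamma$ be the largest median.

The error estimate is $\widehat s=\max_{x\in\mathcal T}q_x+\widehat\Gamma\widehat b/n$. Starting from $n=\lceil C_0H^\alpha\rceil$, the rule doubles $n$ until $\widehat s\le c\epsilon$, and then returns $\widehat V$.

Averaging over $H^2n^2$ random permutations approximates each coordinate of $U$ within $1/n$ in $L^2$. This error is absorbed by Lemma 2 below, so the rule has a polynomial-time implementation.

## 5 Proofs

### 5.1 Proof of Theorem 1

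#### 5.1.1 Proof of Theorem 1 part (a)

Fix $\mu\in\mathcal F$. Call an instance *conforming* if, at every state, its support is contained in that of $\mu$. For such an instance:

- $p\in\mathbb R^I$ is the law of the gate entered from the hub;
- $p_v\in\mathbb R^D$ is the law of the leaf entered from relay $v$;
- $r_v\in\mathbb R^D$ lists the mean rewards of these $D$ leaves, and $\bar r_v$ is their average.

Let $\mathcal B$ contain each singleton relay, the set of all relays, and the sets $\{(j,\pm):A_{ij}=1\}$ for $i\le I$. We test three kinds of conditions.

**(T1)** The probabilities of leaving the hub, of each gate transition, and of moving from each relay to the hub or to its set of leaves are within a factor two of their values under $\mu$. Each leaf has return probability within a factor $1\pm\lambda_1^{-1/2}$ of $1/m_1$, and mean reward at most $n^{-1/2}$ in absolute value.

**(T2)** $\|p-\mathbf 1/I\|_2^2\le1/I$.

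**(T3)** For every $B\in\mathcal B$,
$$\sum_{v\in B}\|p_v-\mathbf 1/D\|_2^2\le\frac{\sqrt{|B|}}D,\qquad \sum_{v\in B}\|r_v\|_2^2\le\frac{\sqrt{|B|D}}n,\qquad \sum_{v\in B}\bar r_v^2\le\frac{\sqrt{|B|}}{nD}.$$

**Testing the conditions.** Each individual condition has a test using $O(n)$ samples that accepts $\mu$, and rejects any conforming violator, with probability at least $3/4$. For (T1), this follows from Chebyshev's inequality.

Every other condition has the form $\|\phi\|_2^2\le t$, where $\phi=\mathbb EY$ for an observable vector $Y$, and $\phi=0$ under $\mu$. Given $k$ independent copies, the average of $\langle Y_i,Y_j\rangle$ over $i\ne j$ has mean $\|\phi\|_2^2$. Its variance is at most $4x\|\phi\|_2^2+4x^2$, where $x=\|\operatorname{Cov}Y\|_F/k$. Thresholding at $t/2$ therefore works if $x\le c(t+\|\phi\|_2^2)$.

For the two reward conditions, this holds with $k=Cn$, by independence across states. For the condition on $p_v$, let $Y$ stack the indicator of one observed leaf from each $v\in B$, minus $\mathbf 1/D$. Then
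$$\|\operatorname{Cov}Y\|_F^2\le\sum_{v\in B}\|p_v\|_2^2=|B|/D+\|\phi\|_2^2 .$$
Taking $k=C\sqrt D=C\lambda_1$ gives $x\le(t+\sqrt t\|\phi\|_2)/C$, as required. Under $\mu$, a Chernoff bound shows that $O(n)$ samples supply this many leaves from every relay with high probability. We reject if they do not. Condition (T2) is treated in the same way.

Repeat each test $C\log H$ times and take majorities. Accept if all tests pass and every observation lies in the support of $\mu$. This uses $O(n\log H)$ samples. It accepts $\mu$ with probability at least $1-H^{-20}$, and any conforming violator with probability at most $1/20$.

Our rule returns zero upon acceptance. Otherwise it runs the plug-in estimator on $O(H^4L/\epsilon^2)$ fresh samples, which errs with probability at most $1/20$ by Hoeffding's inequality. Its expected cost under $\mu$ is $O(n\log H)$. For validity, it remains to show that any instance $\nu$ accepted with probability above $1/20$ has $\|V_\nu\|_{\mathcal T}\lesssim H\vartheta$.

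Let $\delta_y$ be the mass of $\nu_y$ outside the support of $\mu_y$, and obtain $\bar\nu$ by conditioning each $\nu_y$ on that support. Then $\sum_y\delta_y\le3/n$. Also, $\bar\nu$ is accepted with probability above $1/20$, so it satisfies (T1)–(T3).

**Bounding the value of $\bar\nu$.** Under killing, the mean holding time of each leaf is within a factor $1\pm2\lambda_1^{-1/2}$ of a common value that is at most $m_1$. The expected reward during one excursion from $v$ to a leaf is therefore bounded in absolute value by
$$m_1\Big\{\|p_v-\mathbf 1/D\|_2\|r_v\|_2+|\bar r_v|+2\lambda_1^{-1/2}\|p_v\|_2\|r_v\|_2\Big\}=\frac{m_1(z_v+z_v')}{\sqrt{n\lambda_1}} .$$
Here $z_v$ accounts for the first term and $z'_v$ for the other two. Condition (T3) gives $\|p_v\|_2^2\le2/D$. With Cauchy–Schwarz, it also gives
$$\sum_{v\in B}z_v\le\sqrt{|B|},\qquad\sum_{v\in B}(z'_v)^2\lesssim\sqrt{|B|}/\lambda_1\qquad(B\in\mathcal B).$$
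Sum over the two signs to regard $z$ and $z'$ as vectors in $\mathbb R^J$. Lemma 1(iii), applied to $z/2$, yields $\|Az\|_2^2\lesssim\sqrt{wJ}$. Since $\|A\|_{\rm op}^2\le4wd$, we also have $\|Az'\|_2^2\lesssim wd\sqrt J/\lambda_1\le\sqrt{wJ}$.

Put $\ell=m_2$ in the uniform problem and $\ell=H$ in the pointwise problem. In expectation, the killed chain leaves the hub $O(H/\ell)$ times. From any relay, it makes $O(\ell/m_1)$ excursions in expectation before dying or reaching the hub. Consequently
$$|V_{\bar\nu}(o)|\lesssim\frac{H}{\sqrt{n\lambda_1}}\cdot\frac{\|p\|_2\|A(z+z')\|_2}{w}\lesssim\frac{H(wJ)^{1/4}}{\sqrt{n\lambda_1}\,\lambda_2w}=H\vartheta,$$
and
$$\|V_{\bar\nu}\|_\infty\lesssim H\vartheta+\frac{\ell}{\sqrt{n\lambda_1}}+\frac{m_1}{\sqrt n}.$$
In the uniform problem, the last two terms equal $\sqrt n/h^2\le H/n=H\vartheta$. In both problems, $\|V_{\bar\nu}\|_\infty\lesssim1$.

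**Bounding the value of $\nu$.** We have $V_\nu-V_{\bar\nu}=G_{\bar\nu}e$ for a vector $e$ with $|e(y)|\le2\delta_y(1+\|V_\nu\|_\infty)$. Since $H/n$ is small, this gives first $\|V_\nu\|_\infty\lesssim1$, and then $\|e\|_1\lesssim1/n$.

In the uniform problem, the correction is thus $O(H/n)$. In the pointwise problem, the hub and the gates are visited at most once, and any given relay is entered with probability at most $8d\|p\|_\infty/w\le1/n$. Hence $\max_yG_{\bar\nu}(o,y)\le1$, and the correction at $o$ is $O(1/n)$. Both corrections are $O(H\vartheta)$, so a large $C_1$ proves part (a).

#### 5.1.2 Proof of Theorem 1 part (b)

Draw all signs independently and uniformly. We compare $\beta=0$ with $\beta=C_2\vartheta$.

**Separation of the values.** Let $T_o,T_g,T_r,T_l$ be the expected times that the killed chain, started at $o$, spends at the hub, gates, relays and leaves. They sum to $H$ and satisfy
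$$T_g=\frac{\gamma T_o}{m_2},\qquad \Big(1-\gamma+\frac\gamma{m_1}\Big)T_l=\frac{\gamma T_r}{m_1},\qquad (1-\gamma)(T_r+T_l)+\gamma\varpi T_r=\gamma T_g .$$
Thus $T_l\ge T_r/3$. In the uniform problem $T_g\le T_o\le8(T_r+T_l)$, and in the pointwise problem $T_o+T_g\le2$. In both, $T_l\gtrsim H$.

All relays have the same dynamics, so
$$V(o)=T_l\,\beta\cdot\frac1I\sum_i\frac{\sigma_i(AA^\top\sigma)_i}{w_i}.$$
The last average has mean one, and its variance is $O(1/I)$ by Lemma 1. For $C_2$ large, $V(o)>2\epsilon$ with probability at least $0.99$.

**Indistinguishability.** Consider $n'=\lfloor gn\rfloor$ samples. The transitions have the same law under both hypotheses. They reveal $\sigma_i$ for $i$ in a set $\mathcal I$, and $\varsigma_{vu}$ for $u$ in sets $\mathcal U_v$. These sets are independent of the signs. With probability at least $0.99$, they satisfy $|\mathcal I|\le2g\lambda_2$ and $|\mathcal U_v|\le2g\lambda_1$ for all $v$. Fix such sets.

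Let $\chi^2$ be the chi-square divergence between the two reward laws given the transitions, averaged over the revealed signs. Take two uniform sign configurations that agree on the revealed coordinates and are independent elsewhere, and mark the second by tildes. Then
$$1+\chi^2=\mathbb E\prod_{\text{leaves }y}\{1+r(y)\tilde r(y)\}^{n'}\le\mathbb E\exp\Big\{2n'\sum_{v,u}\theta_v\tilde\theta_v\varsigma_{vu}\tilde\varsigma_{vu}\Big\}.$$
Averaging over the unrevealed leaf signs gives
$$1+\chi^2\le\mathbb E\exp\Big\{X+2(n')^2D\sum_v\theta_v^2\tilde\theta_v^2\Big\},\qquad X=2n'\sum_v|\mathcal U_v|\theta_v\tilde\theta_v .$$
Since $|\theta_v|\le2d\beta$, the second term in the exponent is $O(g^2n^2DJd^4\beta^4)=O(C_2^4g^2/d)$.

Next, $X=\sigma^\top M\tilde\sigma$ for a matrix with $0\le M\le8C_2^2g^2(Q\lambda_2)^{-1}AA^\top$ entrywise. By Lemma 1,
$$\mathbb EX=\sum_{i\in\mathcal I}M_{ii}\lesssim\frac{C_2^2g^3}{\sqrt d},\qquad\sqrt{\operatorname{Var}X}\le2\|M\|_F\lesssim\frac{C_2^2g^2}{\sqrt d}.$$
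A quadratic polynomial in independent signs satisfies $\|X\|_q\le(q-1)\|X\|_2$ for $q\ge2$ [17]. Expanding the exponential shows that $\chi^2$ is arbitrarily small when $C_*$ is large. The two data distributions are then within $0.1$ in total variation.

For a valid rule, the event $\{\tau\le n',\ |\widehat V(o)|\le\epsilon\}$ has probability at most $0.11$ under the alternative, and hence at most $0.21$ under the null. The average of $\mathbb P_\mu(\tau\le n')$ over $\mathcal F$ is therefore at most $0.31$. ∎

### 5.2 Proof of Theorem 2

Throughout, $n\ge C_0H^\alpha$, so that $H\le n^{5/6}$. Put
$$f=\frac{\Gamma b}n,\qquad s=\frac{a_1}{\sqrt n}+\frac{a_2}n+f,\qquad\rho=s^{3/4}f^{1/4}.$$
Thus $1/n\le f\le\rho\le s$. Let $\omega_{iy}$ be the observation at state $y$ in sample $i$. For kernels $\psi$ and $K$, with $K$ symmetric, define
$$\mathsf S(\psi,K)=\frac1n\sum_{i,y}\psi(\omega_{iy})+\frac1{n(n-1)}\sum_{i\ne j}\sum_{y,z}K(\omega_{iy},\omega_{jz}).$$
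Call the pair *$\delta$-regular under $\nu$* if, at all arguments,
$$|\psi|\le n\delta,\qquad|K|\le n^2\delta,\qquad\Big|\int K(\omega,\cdot)\,d\nu\Big|\le n\delta,\qquad\int K(\omega,\cdot)^2d\nu\le n^3\delta^2 .$$

The proof rests on two lemmas.

**Lemma 2.** *For $x\in\mathcal T$, the pair $(\psi_x,K_x)$ is $O(\rho)$-regular under $\mu$, and*
$$\|U(x)-V(x)-\mathsf S(\psi_x,K_x)\|_2\lesssim\rho.$$
*For every $x\in\mathcal X$, we have $\|U(x)-V(x)\|_2\lesssim Hb/\sqrt n$.*

**Lemma 3.** *Let $W$ be the sum of a constant, a statistic $\mathsf S(\psi,K)$ with $\delta$-regular kernels, and a variable of $L^2$-norm at most $\delta$. For a universal $c_0\in(0,1/4]$,*
$$\mathbb P(|W|\ge c\|W\|_2-C\delta)\ge c_0 .$$
*The same holds for the difference of two independent copies of $W$.*

They are proved in Section 5.2.3 and Appendix A.2, respectively.

#### 5.2.1 Proof of Theorem 2 part (a)

We claim that in each epoch, with probability at least $1-CS^2e^{-cm}$,
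$$\|\widehat V-V\|_{\mathcal T}\lesssim s,\qquad\widehat\Gamma\asymp\Gamma,\qquad\widehat s\asymp s,\qquad\text{and, in the pointwise problem, }\ \widehat b\asymp b. \tag{2}$$
All statements about medians and quantiles below follow from Chernoff bounds over the blocks.

By Lemma 2, we have $\|\widehat V-V\|_{\mathcal T}\lesssim s$ and $\|\widehat V-V\|_\infty\lesssim Hb/\sqrt n$. This gives the assertion about $\widehat b$. In both problems, it also gives
$$\Gamma|\widehat b-b|/n\lesssim s/\sqrt{C_0}. \tag{3}$$

In step 3, a block runs out with probability at most $0.1$. The number of visits to $y$ from $x$ has second moment at most $2G(x,y)G(y,y)$. This is at most $2\Gamma^2$ in the uniform problem and $2H\Gamma^2$ in the pointwise problem. Chebyshev's inequality and the median step give $|\widehat\Gamma-\Gamma|\le\Gamma/2$.

Finally, Lemmas 2 and 3 give
$$c(s-f)-C\rho\le\max_{x\in\mathcal T}q_x\lesssim s.$$
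If $f/s$ is below a small constant, the left side is $\gtrsim s$. Otherwise, (3) gives $\widehat\Gamma\widehat b/n\gtrsim s$ for $C_0$ large. This proves (2).

On the event (2), the rule stops only with an $\epsilon$-accurate answer. It does stop once $n$ exceeds some $n_\epsilon\asymp\mathcal C(\mu,\epsilon)+H^\alpha$. The bounds (7) below show that $\log n_\epsilon\lesssim L$, so a union bound over the epochs up to that point proves validity. Each later epoch fails to stop with probability at most $1/4$. Hence $\mathbb E_\mu\tau\lesssim mn_\epsilon$.

#### 5.2.2 Proof of Theorem 2 part (b)

Take $n=\lceil C_3\{N^*(\mu,\epsilon)+H^\alpha+L\}\rceil$. Part (a) gives $\log n\lesssim L$. Fix a valid rule with $\mathbb E_\mu\tau\le n/10$. Call a run *successful* if it stops within $n$ samples with $\|\widehat V-V\|_{\mathcal T}\le\epsilon$. Success has probability at least $0.8$ under $\mu$, and at most $0.1$ under any $\nu$ with $\|V_\nu-V\|_{\mathcal T}>2\epsilon$. We bound the three terms of $s$ in turn.

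**Bounding $f$.** Let $(x,y)$ attain $\Gamma$. Some $\omega\in\Omega_y$ has $|\xi_\omega(y)|\ge b/4$. Obtain $\nu$ by replacing $\mu_y$ with $(1-t)\mu_y+t\delta_\omega$, where $t=1/(2n)$. Success still has probability at least $0.3$, so $|V_\nu(x)-V(x)|\le2\epsilon$. Now
$$V_\nu-V=tG_\nu\xi_\omega,\qquad G_\nu-G=tG_\nu\Delta_\omega G.$$
The second identity gives $G_\nu(x,y)\ge\Gamma/(1+tH)$. The first then gives $f\lesssim\epsilon$.

**A transfer principle.** Fix $x\in\mathcal T$ and drop it from the kernels. Put $T=4mn$, $\eta=c_0/400$, and
$$\bar\rho=(s+\epsilon)^{3/4}\epsilon^{1/4},\qquad\Phi(\nu)=\int\psi\,d\nu+\iint K\,d\nu\,d\nu=\mathbb E_\nu\mathsf S(\psi,K).$$
Note that $\rho+\epsilon\lesssim\bar\rho$. Call a random instance $\nu$ *hidden* if its mixture law for $T$ samples is within $\eta$ of the law under $\mu$ in total variation. We claim that every hidden $\nu$ satisfies
$$|\Phi(\nu)|\lesssim L\bar\rho\qquad\text{with probability at least }0.99. \tag{4}$$

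Let $W=U(x)-V(x)-\mathsf S(\psi,K)$, computed on the first block. With suitable constants, the following events hold together with $\mu$-probability at least $1-\eta$.

1. A majority of $m$ independent runs succeed.
2. The estimates $\widehat s,\widehat\Gamma,\widehat b$ satisfy (2).
3. For all $2S^2$ points $\omega=(y,\pm1,y')$, the first block satisfies
$$\frac1n\sum_{i,z}K(\omega,\omega_{iz})^2\lesssim Ln^3\rho^2,\qquad\Big|\frac1n\sum_{i,z}K(\omega,\omega_{iz})\Big|\lesssim Ln\rho .$$
4. $|W|\lesssim\rho$.

Event 3 follows from regularity and Bernstein's inequality, and event 4 from Lemma 2. By Markov's inequality, with probability at least $0.99$ over $\nu$, their intersection has $\nu$-probability at least $1-c_0/2$. Fix such a $\nu$.

Event 1 forces $\|V_\nu-V\|_{\mathcal T}\le2\epsilon$. Event 2, together with (2) applied at $\nu$, gives $s_\nu\lesssim s$ and $\Gamma_\nu\lesssim\Gamma$. In the pointwise problem it also gives $b_\nu\lesssim b$, while in the uniform problem $b_\nu\le b+4\epsilon$. Hence $f_\nu\lesssim\epsilon$ and $\rho_\nu\lesssim\bar\rho$.

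The first sum in event 3 has independent nonnegative terms of size $O(n^3\rho^2)$. By Chebyshev's inequality, its $\nu$-mean is $O(Ln^3\rho^2)$. The second sum then has variance $O(Ln^2\rho^2)$, so its mean is $O(Ln\rho)$. Since $K(\omega,\cdot)$ is affine in the reward, these bounds extend to all $\omega$. Thus $(\psi,K)$ is $O(L\rho)$-regular under $\nu$.

Expanding $U$ by Lemma 2 at $\nu$, we see that Lemma 3 applies to $W$ under $\nu$ with $\delta=O(L\bar\rho)$. Event 4 then forces $\|W\|_2\lesssim L\bar\rho$ under $\nu$. Since
$$\mathbb E_\nu W=V_\nu(x)-V(x)-\Phi(\nu)+O(\rho_\nu),$$
claim (4) follows.

**Bounding the linear term.** Let $a=\|\psi\|_{L^2(\mu)}$. If $a\ge\sqrt n f$, define $d\nu^\pm=(1\pm t\psi)\,d\mu$ with $t=c/(a\sqrt T)$. These are instances because $|\psi|\le2nf$. They are hidden because their $T$-sample chi-square divergence from $\mu$ is at most $e^{c^2}-1$. Since $\Phi(\nu^+)-\Phi(\nu^-)=2ta^2$, claim (4) gives
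$$a/\sqrt n\lesssim L^{3/2}\bar\rho.$$
This bound also holds when $a<\sqrt nf$.

**Bounding the quadratic term.** Let $\kappa=\|K\|_{L^2(\mu\otimes\mu)}$. We prove that
$$\kappa/n\lesssim L^6\bar\rho. \tag{5}$$
We may assume $\kappa\ge C_4L^2n\rho$. With $\varrho(\omega)=\int K(\omega,\cdot)^2d\mu$, regularity gives
$$\varrho\le\delta^2n\kappa^2,\qquad|K|\le\delta n\kappa,\qquad\text{where }\delta=O(C_4^{-1}L^{-2}).$$
We first replace part of $\mu$ by random atoms, and then perturb the weights of these atoms.

*Choosing the atoms.* Pairs with an argument satisfying $\varrho\le\kappa^2/(4S)$ contribute at most $\kappa^2/2$ to $\iint K^2$. The other points lie in $O(L)$ dyadic level sets of $\varrho$. Hence two level sets $E_1,E_2$, possibly equal, satisfy
$$\kappa_0^2:=\iint_{E_1\times E_2}K^2\,d\mu\,d\mu\gtrsim\kappa^2/L^2.$$
Order them so that $\mu(E_1)\le\mu(E_2)$. Then $\varrho\le2\kappa^2/\mu(E_1)$ on both sets. Also $n\mu(E_1)\ge1$, because $\kappa_0^2\le\mu(E_1)\delta^2n\kappa^2$.

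For $k=1,2$, independently draw $M_k=\lceil C_5T^2\mu(E_k)^2\rceil$ atoms $\omega_{kj}$ from $\mu(\cdot\mid E_k)$. Give each the weight $v_k=\mu(E_k)/M_k$, and call the resulting measure $\widehat\mu_k$. Note that $v_k\le1/(n^2\mu(E_1))\le1/n$. Define
$$\mathsf K_{jl}=\sqrt{v_1v_2}\,K(\omega_{1j},\omega_{2l}),\qquad D_y=\sum_k\{\widehat\mu_k(\Omega_y)-\mu(E_k\cap\Omega_y)\}.$$
Taking first $C_5$ and then $C_4$ large, the following hold with probability at least $1-\eta/4$.

- We have $\sum_yD_y^2\le T^{-2}$. Indeed, the mean of this sum is at most $2/(C_5T^2)$.
- We have $\kappa_0^2/2\le\|\mathsf K\|_F^2\le2\kappa_0^2$. Its mean is $\kappa_0^2$, and its variance is at most $\kappa_0^2\{(v_1+v_2)\sup\varrho+v_1v_2\sup K^2\}\le3\delta^2\kappa^2\kappa_0^2$.
- The row or column of $\mathsf K$ indexed by $\omega_{kj}$ has squared norm at most $4v_k\kappa^2/\mu(E_1)$. In units of $v_k\kappa^2/\mu(E_1)$, and given $\omega_{kj}$, it is an independent sum with mean at most $2$ and terms at most $\delta^2$. Bernstein's inequality and a union bound therefore apply.

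On this event, define an instance by
$$\nu^\circ=\tfrac1{10}(\widehat\mu_1+\widehat\mu_2)+\Big(1-\frac{\mathbf 1_{E_1}+\mathbf 1_{E_2}+D_y}{10}\Big)\mu\qquad\text{on }\Omega_y.$$
Whenever a good event in this construction fails, we use $\mu$ instead.

To compare $\nu^\circ$ with $\mu$, observe a Poisson process of intensity $2T\nu^\circ$. It supplies $T$ samples except with probability $Se^{-cT}$. Removing the terms $D_y$ changes its law by squared Hellinger distance $O(T\sum_yD_y^2)=O(1/T)$. After this removal, it can be coupled to a process of intensity $2T\mu$ unless some atom is drawn twice. That has probability at most $\sum_kT^2\mu(E_k)^2/M_k\le2/C_5$. For large constants, the mixture law under $\nu^\circ$ is thus within $\eta/2$ of the law under $\mu$.

*Perturbing the weights.* Take the singular value decomposition $\mathsf K=\sum_i\sigma_iu_{1i}u_{2i}^\top$, and discard the singular values below $\kappa_0/(2\sqrt{M_1})$. Those that remain satisfy $\sum_i\sigma_i^2\ge\kappa_0^2/4$. With independent standard Gaussians $\zeta_i$, put
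$$z_k=v_k^{-1/2}\sum_i\sqrt{t\sigma_i}\,\zeta_iu_{ki},\qquad t=\frac c{T\kappa L^2}.$$
By the row and column bounds, each coordinate has variance
$$O\Big(\frac{t\kappa^2\sqrt{M_1}}{\kappa_0\,\mu(E_1)}\Big)=O(c/L).$$
There are $e^{O(L)}$ atoms. For small $c$, the event $\mathcal Z=\{\max_{k,j}|z_{kj}|\le1/2\}$ therefore has probability arbitrarily close to one.

Let $\lambda_k=\frac{v_k}{10}\sum_jz_{kj}\delta_{\omega_{kj}}$ and $\bar\lambda_k=\lambda_k-\sum_y\lambda_k(\Omega_y)\mu_y$. On $\mathcal Z$, the four measures
$$\nu^{\pm\pm}=\nu^\circ\pm\bar\lambda_1\pm\bar\lambda_2$$
are instances, because $(\widehat\mu_1+\widehat\mu_2)(\Omega_y)\le3$.

Fix the atoms and one choice of signs. The density $\phi$ of the perturbation with respect to $\nu^\circ$ is linear in $\zeta$. Using $\nu^\circ\ge\widehat\mu_k/10$, $\nu^\circ\ge\mu/2$ and Cauchy–Schwarz within each $\Omega_y$, we get
$$\|\phi\|^2_{L^2(\nu^\circ)}\lesssim\sum_kv_k\|z_k\|_2^2=2t\sum_i\sigma_i\zeta_i^2.$$
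The matrix $B$ of this quadratic form thus satisfies $T\|B\|_F\lesssim Tt\kappa\le c$. Let $\tilde\zeta$ be an independent copy of $\zeta$. The $T$-sample mixture conditioned on $\mathcal Z$ has chi-square divergence from $\nu^\circ$ at most
$$\mathbb P(\mathcal Z)^{-2}\,\mathbb Ee^{T\zeta^\top B\tilde\zeta}-1=\mathbb P(\mathcal Z)^{-2}\det(\mathrm{Id}-T^2B^2)^{-1/2}-1.$$
This is arbitrarily small for small $c$, so all four instances are hidden.

Since $K$ integrates to zero against each $\mu_y$, polarization gives
$$\Phi(\nu^{++})-\Phi(\nu^{+-})-\Phi(\nu^{-+})+\Phi(\nu^{--})=8\iint K\,d\lambda_1d\lambda_2=\frac{2t}{25}\sum_i\sigma_i^2\zeta_i^2 .$$
By the Paley–Zygmund inequality, the last sum is at least $\kappa_0^2/8$ with probability at least $1/12$. With positive probability, this occurs together with the good events and all four bounds (4). Hence $t\kappa_0^2\lesssim L\bar\rho$, which proves (5).

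**Combining the bounds.** We have shown that $s+\epsilon\lesssim L^6(s+\epsilon)^{3/4}\epsilon^{1/4}$. Therefore $s\lesssim L^{24}\epsilon$, and so $\mathcal C(\mu,\epsilon)\lesssim L^{48}n$. ∎

#### 5.2.3 Proof of Lemma 2

Let $\xi_i$ and $\Delta_i$ be the sums of $\xi_\omega$ and $\Delta_\omega$ over sample $i$. Expand each factor in $U$ around its mean. The Hoeffding component of order $k\ge1$ is the average, over distinct indices, of
$$G\Delta_{i_1}\cdots G\Delta_{i_{k-1}}G\xi_{i_k},$$
apart from the omitted terms with $t>n$. Likewise, the component of order zero is $V$. For $k\le21$, the omitted terms contribute at most $\sum_{t>n}\gamma^{t-1}(2t)^k\lesssim1/n$. The orders one and two give $\mathsf S(\psi_x,K_x)$.

In a $U$-statistic of degree $t$ with kernel bounded by one, the components of order at least $k$ have total variance at most $(t/n)^k$. This follows from Hoeffding's variance formula and $\binom tj/\binom nj\le(t/n)^j$. The orders $k\ge22$ thus have $L^2$-norm at most
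$$\sum_t\gamma^{t-1}(t/n)^{11}\lesssim H^{12}/n^{11}\le1/n.$$

For the intermediate orders we use a total variance bound. Suppose $F=Gh$ takes values in a Hilbert space, and put $\mathrm v_F=\gamma^2(P\|F\|^2-\|PF\|^2)$. Since $\gamma PF=F-h$,
$$\mathrm v_F\le\gamma P\|F\|^2-\|F\|^2+2\|F\|\|h\|,\qquad\text{so}\qquad G\mathrm v_F\le2\max_y\|F(y)\|\cdot G\|h\|. \tag{6}$$

Let $F_k(x)\in L^2$ be the symmetrized kernel of order $k$, and write $F_k=Gh_k$. Put $\mathrm v_1(y)=\operatorname{Var}\xi_1(y)$ and $\mathrm v_{k+1}=\mathrm v_{F_k}$. Symmetrization is a contraction and states are sampled independently, so
$$\|h_k(y)\|^2\le\mathrm v_k(y),\qquad\|F_k(x)\|^2\le\sum_yG(x,y)^2\mathrm v_k(y).$$
Set $u_k=\|G\mathrm v_k\|_\infty$ and $\bar a_k=\max_{x\in\mathcal X}\|F_k(x)\|$. Using $|\xi_\omega|\le2b$, inequality (6) and Cauchy–Schwarz, we obtain
$$u_1\le4Hb^2,\qquad\bar a_k^2\le Hu_k,\qquad u_{k+1}\le2\bar a_k\sqrt{Hu_k}\le2Hu_k. \tag{7}$$
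These bounds prove the last assertion of the lemma. They also show that, for $x\in\mathcal T$, the orders $3$ to $21$ have variance $O(\Gamma u_3/n^3)$.

In the pointwise problem,
$$\Gamma u_3/n^3\le16\,\Gamma b^2H^3/n^3\le16(H^3/n)f^2.$$
In the uniform problem, $\bar a_k=a_k$ for $k=1,2$, so (7) gives $u_3\le4Ha_2\sqrt{a_1b}$. Therefore
$$\Gamma u_3/n^3\le4H^{3/2}n^{-5/4}s^{3/2}f^{1/2}=4(H^{6/5}/n)^{5/4}\rho^2.$$
Both bounds are $O(\rho^2)$, which proves the expansion.

It remains to check regularity. We have $|\psi_x|\le2\Gamma b$, $|K_x|\le2H\Gamma b$ and $\int K_x(\omega,\cdot)\,d\mu=0$. Applying (6) to $F=G\xi_\omega$ gives
$$\|K_x(\omega,\cdot)\|_{L^2(\mu)}\lesssim\Gamma\bar a_1+\sqrt H\,\Gamma b.$$
The second term is at most $n^{3/2}f$. The first is at most $2Hnf$, which suffices in the pointwise problem. In the uniform problem it is also at most $H\sqrt n\,s$. A weighted geometric mean of these two bounds is $O(Hn^{5/8}\rho)=O(n^{3/2}\rho)$. ∎

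## 6 Discussion

Instance-optimal stopping for policy evaluation needs a longer burn-in than minimax-optimal estimation. The obstruction is the cubic term of the value function. Once that term is controlled by the lower-order ones, a single rule competes with all others. Before that point, a rule designed for the instance can be polynomially faster. The threshold is larger at a single state because the benchmark $N^*$ no longer pays for uncertainty at the other states.

Several questions remain. We have not optimized the powers of $g$ in Theorem 1 or of $L$ in Theorem 2, and the exact loss below each threshold is open. Our examples have polynomially many states, so smaller state spaces may admit a shorter burn-in. We also use independence across states, and do not know whether common random numbers change the exponents.

## A Auxiliary Lemmas

### A.1 Proof of Lemma 1

Include each edge independently with probability $w/J=d/I$. Property (i) holds with high probability by Chernoff's bound. Since $w^2\le J$,
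$$\mathbb E\|AA^\top\|_F^2\le I(w^2+w)+2I^2w^2/J\lesssim Iw^2.$$
Property (ii) thus holds with probability at least $0.9$.

We may assume $w\le J^{1/12}$. The probability that some set of $k\le J^{2/3}$ vertices spans at least $6k$ edges is then at most
$$\sum_k(2J)^k\binom{k^2}{6k}(w/J)^{6k}\le\sum_{k\ge1}(2J^{-1/2})^k=o(1).$$
Fix a graph satisfying (i) and (ii) that has no such set.

To prove (iii), write $z=z'+z''$, where $z'$ retains the entries below $1/(d\sqrt w)$. Then
$$\|Az'\|_2^2\le\|Az'\|_\infty\|Az'\|_1\le(2\sqrt w/d)(2d\sqrt J)=4\sqrt{wJ}.$$
The support of $z''$ and its neighbors comprise at most $3d^2\sqrt{wJ}\le J^{2/3}$ vertices. Every subgraph on them has a vertex of degree below $12$. Repeatedly delete such a vertex and assign its remaining edges to it. This writes $Az''=A_1z''+A_2z''$, where $A_1$ has at most $12$ ones per column and $A_2$ has at most $12$ ones per row. The same $\ell_\infty$–$\ell_1$ inequality gives
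$$\|A_1z''\|_2^2\le12\sqrt{wJ},\qquad\|A_2z''\|_2^2\le24d\sqrt J\le24\sqrt{wJ}.\qquad∎$$

### A.2 Proof of Lemma 3

We use the following consequence of Theorem 3.2 in [18] and decoupling. Let $X_a$ be independent, and let $h_{ab}$ be a symmetric array of kernels, each centered in both arguments. Then $Y=\sum_{a\ne b}h_{ab}(X_a,X_b)$ satisfies
$$\|Y\|_4\lesssim\|Y\|_2+\max_a\sup_x\Big\{\sum_b\mathbb Eh_{ab}(x,X_b)^2\Big\}^{1/2}+\max_{a,b}\|h_{ab}\|_\infty.$$

Let $W_0$ be the constant plus $\mathsf S(\psi,K)$. Decompose it orthogonally into its mean, a sum of independent centered variables, and a sum $Y$ of the above form. By regularity, the independent summands and the last two terms in the display are all $O(\delta)$. Together with Rosenthal's inequality, this gives $\|W_0\|_4\lesssim\|W_0\|_2+\delta$. The same bound holds for the difference of two independent copies.

If $\|W_0\|_2<\delta$, the lemma is trivial. Otherwise, the Paley–Zygmund inequality gives $\mathbb P(|W_0|\ge\|W_0\|_2/2)\ge2c_0$ for a universal $c_0$. By Chebyshev's inequality, $|W-W_0|\le2\delta/\sqrt{c_0}$ outside an event of probability at most $c_0$. Combining these two bounds proves the lemma. ∎
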